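# ε-approximators for symmetric norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\varrho$ be a norm on $\mathbb R^d$ and consider the clustering costs $f(x)=\min_{i\le k}\varrho(x-c_i)^\alpha$, with $\alpha>0$ fixed. Langberg and Schulman showed that every measure can be replaced by $\mathrm{poly}(k,d,1/\varepsilon)$ of its points, suitably weighted, while preserving the integral of every such $f$ to within a factor $1\pm\varepsilon$. For some norms the dependence on $d$ is unavoidable. For the Euclidean norm it is known to disappear.

We determine what takes the place of $d$ for every *symmetric* norm. It is a parameter $D=D_\varrho(\Theta(\varepsilon))\le d$ that measures how slowly the norm can grow when a vector is concatenated with copies of itself. The number of points needed lies between $\Omega(kD)$ and $\tilde O(kD\varepsilon^{-\max\{2,\alpha\}}\log d)$. For $\alpha\ge2$ (for instance, $k$-means) the upper bound is tight once $k\ge4D\varepsilon^{-\alpha}$ and $d$ exceeds a constant times $\log(1/\varepsilon)$. Tightness is up to logarithmic factors and the constant in $\Theta(\varepsilon)$.

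The factor $\log d$ is necessary in general, but we remove it for Orlicz norms with the doubling property. In particular $\ell_p$ has dimension-free approximators for every fixed $1\le p<\infty$. For large $k$ and $d$ their optimal size is $\tilde\Theta(k\varepsilon^{-\alpha-\max\{2,p\}})$.

## 1 Introduction

We consider the problem of estimating $\bar f:=\int f\,d\mu$ in the following setting.

(a) $\varrho$ is a norm on $\mathbb R^d$, and $f$ belongs to the family $W(\varrho,k,\alpha)$ of functions $f(x)=\min_{c\in\mathcal C}\varrho(x-c)^\alpha$. Here $\mathcal C$ ranges over the nonempty sets of at most $k$ *centers* in $\mathbb R^d$. The cases $\alpha=1$ and $\alpha=2$ are $k$-median and $k$-means.

(b) $\mu$ is a probability measure on $\mathbb R^d$ with a finite moment of order $\alpha$.

**Definition 1.** *A measure $\nu$ is an ε-approximator for $\mu$ if $\int f\,d\nu\in(1\pm\varepsilon)\bar f$ for all $f\in W(\varrho,k,\alpha)$. Let $N_\varrho(k,\alpha,\varepsilon)$ be the least $N$ such that every $\mu$ has an ε-approximator carried by at most $N$ points of the support of $\mu$.*

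Such a $\nu$ is also called a strong core-set. Langberg and Schulman [17] proved that $N_\varrho=\tilde O(d^2k^3/\varepsilon^2)$ for every norm and every fixed $\alpha$. Three later developments frame our work.

(1) *General norms.* The best bound valid for all norms is $\tilde O(kd\,\varepsilon^{-\max\{2,\alpha\}})$ [9]. It uses only the fact that the doubling dimension is $O(d)$.

(2) *The Euclidean norm.* Here the size can be made independent of $d$ [21, 14]. When $k$ and $d$ are large it is $\tilde\Theta(k\varepsilon^{-2-\alpha})$ [8, 13]. The upper bounds rely on inner products and on Euclidean dimension reduction.

(3) *Symmetric norms.* A norm is *symmetric* if it is unchanged by permuting coordinates and by changing their signs. Examples are the $\ell_p$, Orlicz, Lorentz and top-$j$ norms. For this entire class there are near-optimal streaming algorithms [4] and efficient near-neighbor data structures [1].

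Items (1) and (2) raise the question: *which property of a norm decides how large its ε-approximators must be?* We answer it for the class in (3).

**1.1 The general approach: describing a center by a few of its coordinates.** The method of [17] has two ingredients: a bound on total sensitivity, and a small cover code for the restriction of the family to a finite sample. The first does not depend on the norm. All of the geometry is in the second, where one must count the essentially different ways in which a center can sit among $n$ given points.

A volume argument spends about $d$ bits on a center. We instead sort the coordinates of the center by magnitude, group the ranks dyadically, and record a small random sample from each group. From this record one can estimate, for any $x$ and $j$, the sum of the $j$ largest entries of $|x-c|$. The errors for the different $j$ are all majorized by a single vector, which is built from copies of a thinned-out version of $c$. Ky Fan's theorem then bounds the error in the norm. The size of that vector is controlled by the following parameter.

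For $u\in\mathbb R^e$ and $re\le d$, let $u^{(r)}\in\mathbb R^d$ consist of $r$ consecutive copies of $u$, padded with zeros.

**Definition 2.** *Let $\varrho$ be symmetric and $0<\eta\le1$. The* replication dimension *$D_\varrho(\eta)$ is the largest $m$ for which there are a nonzero $u\in\mathbb R^e$, with $me\le d$, and an integer $1\le r\le m$ such that*
$$\varrho(u^{(r)})\ \ge\ \eta\sqrt r\,\varrho(u^{(m)}).$$

**1.2 Our results.** Throughout, $\alpha>0$ is fixed and logarithms are in base 2. Implied constants, and the large constants denoted $K$, depend only on $\alpha$ unless we say otherwise. There are three main results.

(1) The replication dimension can replace $d$.

**Theorem 1.1.** *For every symmetric norm $\varrho$ on $\mathbb R^d$, every $k\ge1$ and every $0<\varepsilon\le1/2$,*
$$N_\varrho(k,\alpha,\varepsilon)=\tilde O\Big(\frac{k\log(2d)}{\varepsilon^2}\max_{\varepsilon\le\eta\le1}\eta^2\min\{k,\eta^{-\alpha}\}\,D_\varrho(\eta/K)\Big).$$
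*In particular $N_\varrho=\tilde O\big(k\,\varepsilon^{-\max\{2,\alpha\}}D_\varrho(\varepsilon/K)\log(2d)\big)$. Here $\tilde O$ hides a fixed power of $\log\big(kD_\varrho(\varepsilon/K)\log(2d)/\varepsilon\big)$.*

The approximator is an importance sample. Given a bi-criteria clustering, the sampling distribution is computed with $O(k)$ evaluations of the norm per data point.

(2) Nothing substantially smaller can replace $d$, for *any* symmetric norm.

**Theorem 1.2.** *Let $\varrho$ be a symmetric norm on $\mathbb R^d$ and let $0<\varepsilon\le1/(2K)$.*

*(a) For every $k$, $N_\varrho(k,\alpha,\varepsilon)=\Omega(kD_\varrho(K\varepsilon))$.*

*(b) If $k\ge4\varepsilon^{-\alpha}D_\varrho(K\varepsilon)$ and $d\ge K\log(1/\varepsilon)$, then $N_\varrho(k,\alpha,\varepsilon)=\Omega(k\varepsilon^{-\alpha}D_\varrho(K\varepsilon))$.*

Thus $N_\varrho$ is always $kD_\varrho(\Theta(\varepsilon))$, up to logarithms and a power of $1/\varepsilon$. For $\alpha\ge2$, in the range of part (b), the powers of $1/\varepsilon$ also agree. For $\alpha<2$, or for smaller $k$, we do not determine the exact power for every norm.

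(3) For Orlicz norms we determine when the dimension disappears completely. Let $G:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $G(0)=0$. Its norm is $\varrho_G(z)=\inf\{\lambda>0:\sum_iG(|z_i|/\lambda)\le1\}$.

**Theorem 1.3.** *(a) Suppose that $q\ge2$ and $G(tu)\le At^qG(u)$ for all $t\ge1$, $u\ge0$. Then in every dimension*
$$N_{\varrho_G}(k,\alpha,\varepsilon)=\tilde O\big(k\varepsilon^{-q}\min\{k,\varepsilon^{-\alpha}\}\big).$$
*Here $\tilde O$ hides a power of $\log(k/\varepsilon)$ and a constant depending on $\alpha,A,q$.*

*(b) $N_{\varrho_G}$ is bounded independently of $d$, for every $k$ and $\varepsilon$, if and only if $\limsup_{u\to0}G(2u)/G(u)<\infty$.*

*(c) Fix $1\le p<\infty$ and put $q=\max\{2,p\}$. For small $\varepsilon$ and $d\ge\varepsilon^{-q}$, the optimal size in $\ell_p^d$ is $\tilde\Theta(\varepsilon^{-q})$ when $k$ is fixed, and $\tilde\Theta(k\varepsilon^{-q-\alpha})$ when $k\ge4\varepsilon^{-q-\alpha}$.*

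We also show that neither symmetry nor the factor $\log d$ can be dropped from Theorem 1.1 (Proposition 1). For $k\ge2$, Theorem 1.2(a) extends, with a loss of $\varepsilon^2$, to approximators that may use arbitrary points of $\mathbb R^d$ (Proposition 2).

**1.3 Related work.** Core-sets in doubling metrics were constructed in [12] and improved in [9]. Dimension-free Euclidean bounds began with [11, 21, 14]. They extend to $\ell_p$ for $1\le p\le2$, because $\|x-y\|_p^{p/2}$ is a Euclidean metric; see [14], and also [5, 6]. That route turns $k$-median in $\ell_1$ into Euclidean $k$-means and gives $\tilde O(k\varepsilon^{-4})$, whereas Theorem 1.3 gives $\tilde O(k\varepsilon^{-3})$. The route is not available for $p>2$. We know of no earlier dimension-free bound covering those $p$, and of no earlier bound for general symmetric norms beyond item (1) above. For $p=2$, Theorem 1.3(c) is known [8, 13].

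Several of our tools are borrowed.

- The sampling distribution is essentially that of [17], with the weight on cluster sizes scaled down as in [2]. Subtracting the cost of a nearby anchor is due to Feldman and Langberg [10]. Chaining was brought to clustering core-sets in [7, 8].
- Andoni et al. [1] study symmetric norms through top-$j$ norms. Subsampling coordinates at geometric rates comes from streaming algorithms [15, 4]. Bounding a shattering parameter by a one-way protocol is in the spirit of [16].
- Our lower bound uses the gap-Hamming phenomenon [23]. Part (b) adopts the scheme of Huang, Li and Wu [13], in which most clusters are served cheaply and a few are tested from a distance.

The main new ingredients are the parameter $D_\varrho$, the description of a center in Section 4, and the construction in Section 7, which matches it in an arbitrary symmetric norm.

**1.4 Layout of the paper.** Section 2 gives preliminaries and examples. Section 3 states three theorems about cover codes and derives Theorems 1.1 and 1.3. Those three theorems are proved in Sections 4–6, and Theorem 1.2 is proved in Section 7.

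## 2 Replication dimension

**2.1 Symmetric norms and majorization.** A symmetric norm is nondecreasing in the absolute value of each coordinate. Let $z^*$ be the nonincreasing rearrangement of $|z|$, continued by zeros. For real $j\ge0$ put
$$T_j(z)=\int_0^jz^*_{\lceil t\rceil}\,dt=\min_{t\ge0}\Big(jt+\sum_i(|z_i|-t)_+\Big).\tag{2.1}$$
For integer $j\ge1$ this is the *top-$j$ norm*. It is nondecreasing and concave in $j$, and $T_j(u^{(r)})=rT_{j/r}(u)$.

Ky Fan's theorem [3, Chapter IV] says that if $T_j(z)\le T_j(y)$ for $j=1,\dots,d$, then $\varrho(z)\le\varrho(y)$ for every symmetric $\varrho$. Taking $y=\sum_iy_i^*$ gives
$$T_j(z)\le\sum_iT_j(y_i)\ \text{ for }j=1,\dots,d\quad\Longrightarrow\quad\varrho(z)\le\sum_i\varrho(y_i).\tag{2.2}$$

We extend $\varrho$ to $\mathbb R^{2d}$ by $\varrho(z)=\varrho(z_1^*,\dots,z_d^*)$. This is a symmetric norm, and (2.2) remains true. Suppose $x,c\in\mathbb R^d$, and $\tilde c$ is obtained by moving the entries of $c$ in a set $Z$ to distinct new coordinates. The vectors $x|_{Z^c}-c$ and $x|_{Z^c}-\tilde c$ are rearrangements of one another, so
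$$|\varrho(x-c)-\varrho(x-\tilde c)|\le2\varrho(x|_Z).\tag{2.3}$$
This holds for any symmetric extension of $\varrho$.

**2.2 Case studies.** The function $D_\varrho$ is nonincreasing. Taking $r=m$ shows that $\min\{d,\lfloor\eta^{-2}\rfloor\}\le D_\varrho(\eta)\le d$.

*The $\ell_p$ norms.* The condition in Definition 2 reads $r^{1/p-1/2}\ge\eta m^{1/p}$. The best $r$ is $1$ for $p\ge2$ and $m$ for $p\le2$. Hence
$$D_{\ell_p^d}(\eta)=\min\{d,\lfloor\eta^{-\max\{2,p\}}\rfloor\}.\tag{2.4}$$
For $\ell_\infty^d$ we have $D(\eta)=d$.

*The top-$j$ norm.* Since $u$ has at most $d/m$ entries, concavity gives
$$T_j(u^{(r)})/T_j(u^{(m)})\le\min\{1,rd/(mj)\}\le\sqrt{rd/(mj)}.$$
So $m\le d/(j\eta^2)$. A constant vector $u$ attains this up to a constant factor, subject to $m\le d$. Thus $D(\eta)=\Theta(\min\{d,d/(j\eta^2)\})$. For small fixed $\varepsilon$ the optimal approximators have size $kd/j$, up to logarithms.

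*Norms of finite cotype.* Suppose that $q\ge2$ and that any $s$ disjointly supported unit vectors have a sum of norm at least $s^{1/q}/A$. This holds if $\varrho$ has cotype $q$ with constant $A$. Then Definition 2 forces $\eta\sqrt r\,(m/2r)^{1/q}\le A$, so $D_\varrho(\eta)\le2(A/\eta)^q$. For all such symmetric norms, Theorem 1.1 lowers the dependence on $d$ from linear to nearly logarithmic.

**2.3 Shattering, and the limits of the theory.** Most of our lower bounds use the following lemma.

**Lemma 2.1.** *Let $\mu$ be uniform on a finite set $A$, let $\emptyset\ne A_0\subseteq A$, and let $0<\tau_0<\tau_1$. Suppose that for each $E\subseteq A_0$ there is an $f_E\in W(\varrho,k,\alpha)$ that is at most $\tau_0$ on $E$ and at least $\tau_1$ on $A_0\setminus E$. Suppose also that the $f_E$ coincide on $A\setminus A_0$, where their values sum to at most $\kappa\tau_1|A_0|$. If*
$$\varepsilon<\frac{\tau_1-\tau_0}{4(1+\kappa)\tau_1},$$
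*then every ε-approximator supported in $A$ uses more than half of the points of $A_0$.*

*Proof.* The convex hull of the vectors $f_E|_{A_0}$ contains the cube $[\tau_0,\tau_1]^{A_0}$. Indeed, given a linear functional $\lambda$, the choice $E=\{x:\lambda_x<0\}$ makes $\langle\lambda,f_E\rangle$ at least the maximum of $\lambda$ on the cube.

Let $\nu$ be an approximator that misses at least half of $A_0$. Take a convex combination $f$ of the $f_E$ that equals $\tau_1$ on $A_0$. Take another, $f'$, that equals $\tau_1$ at the points of $A_0$ used by $\nu$ and $\tau_0$ on the rest of $A_0$. The guarantee of Definition 1 passes to convex combinations, and $\int f\,d\nu=\int f'\,d\nu$. Therefore
$$\tfrac12(\tau_1-\tau_0)|A_0|\le|A|(\bar f-\bar f')\le2\varepsilon|A|\bar f\le2\varepsilon(1+\kappa)\tau_1|A_0|,$$
a contradiction. ∎

The next two propositions are proved in Appendices A and B.

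**Proposition 1.** *There is $\varepsilon_0=\varepsilon_0(\alpha)>0$ such that the following hold for all $k$ and all large $d$.*

*(a) Some norm on $\mathbb R^d$, invariant under sign changes and within a factor 2 of the Euclidean norm, has $N_\varrho(k,\alpha,\varepsilon_0)=\Omega(kd)$.*

*(b) Some symmetric norm on $\mathbb R^d$, within a factor 3 of the Euclidean norm, has $N_\varrho(k,\alpha,\varepsilon_0)=\Omega(k\log d)$. For this norm $D_\varrho(\eta)\le9/\eta^2$.*

**Proposition 2.** *Let $\varrho$ be symmetric, $k\ge2$ and $\varepsilon\le1/(2K)$. There is a $\mu$ all of whose ε-approximators, wherever in $\mathbb R^d$ they are supported, have $\Omega(k\varepsilon^2D_\varrho(K\varepsilon))$ points.*

## 3 ε-approximators and cover codes

The upper bounds have two steps. We first bound the size of a cover code for a single center at a single scale. We then show that, for any norm, such a bound makes importance sampling succeed.

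**3.1 Cover codes.** Fix $x_1,\dots,x_n\in\mathbb R^d$. Call $c$ *admissible* if $\varrho(c)\le1$ and $\varrho(x_l-c)\ge1/2$ for all $l$. For admissible $c$,
$$1+\varrho(x_l)\le2+\varrho(x_l-c)\le5\varrho(x_l-c).\tag{3.1}$$
Two centers are *η-close* if, for each $l$, their distances to $x_l$ agree to within a factor $1+\eta$.

**Definition 3.** *$H_\varrho(n,\eta)$ is the least $h\ge0$ such that, for any $n$ points, the admissible centers can be partitioned into at most $2^h$ classes of pairwise η-close centers.*

**Theorem 3.1.** *For a symmetric norm on $\mathbb R^d$ and $0<\eta\le1$,*
$$H_\varrho(n,K\eta)=O\big(D_\varrho(\eta)\log(2d)\,L^4\big),\qquad L=\log\big(4nD_\varrho(\eta)\log(2d)/\eta\big).$$

**Theorem 3.2.** *Under the hypothesis of Theorem 1.3(a), $H_{\varrho_G}(n,K\eta)=O(\eta^{-q}\log^2(2n/\eta))$ for $0<\eta\le1$. The constants depend on $A$ and $q$.*

**3.2 ε-approximators.** Let $\beta\ge1$ be a constant. Take at most $\beta k$ *anchors* $a_i$ whose clustering cost $\Delta$ is at most $\beta\inf_f\bar f$; optimal centers will do. If $\Delta=0$ then $\mu$ is its own small approximator, so assume $\Delta>0$.

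Let $V_i$ be the Voronoi cells of the anchors, with ties broken by index and null cells discarded. Put $p_i=\mu(V_i)$. For $x\in V_i$ put $a(x)=a_i$ and
$$s(x)=1+\frac{\beta\varrho(x-a_i)^\alpha}{\Delta}+\frac1{kp_i}.$$
Then $Z:=\int s\,d\mu\le1+2\beta$. Draw $x_1,\dots,x_n$ independently from $s\mu/Z$, and let $\nu$ give $x_l$ the weight $Z/(n\,s(x_l))$.

**Theorem 3.3.** *Let $\varrho$ be any norm and $0<\varepsilon\le1/2$. Put*
$$h(\eta)=H_\varrho(2n,\eta)+\log(n/\varepsilon),\qquad\Gamma=\sup_{\varepsilon\le\eta\le1}\eta^2\min\{k,\eta^{-\alpha}\}\,h(\eta).$$
*If $n\ge Kk\Gamma\varepsilon^{-2}\log^2(2/\varepsilon)$, then $\nu$ is an $O(\varepsilon)$-approximator with probability at least $1/2$. The constants depend on $\alpha$ and $\beta$.*

**3.3 Proof of Theorems 1.1 and 1.3.** Insert Theorem 3.1 or Theorem 3.2 into Theorem 3.3, with $\varepsilon$ divided by a constant. The quantity $\Gamma$ depends on $n$ only through a fixed power of $\log n$. So the condition on $n$ is met at the sizes claimed in Theorems 1.1 and 1.3(a). Theorem 1.3(c) follows from part (a) with $G(u)=u^p$, together with Theorem 1.2 and (2.4).

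For Theorem 1.3(b), suppose first that the limit superior is finite. Replace $G$ beyond $G^{-1}(1)$ by a tangent line. This leaves the norm unchanged and makes $G(2u)/G(u)$ bounded on $(0,\infty)$. Hence part (a) applies for some $A$ and $q$.

Otherwise, choose a small $u$ for which $m=\lfloor G(2u)/(2G(u))\rfloor$ is as large as we please. Let $v$ have $\lceil1/G(2u)\rceil$ entries equal to $u$. Then $\varrho_G(v)\ge1/2$ and $\varrho_G(v^{(m)})\le1$. So $D_{\varrho_G}(1/2)\ge m$ in high dimension, and Theorem 1.2(a) shows that the sizes are unbounded. ∎

## 4 Proof of Theorem 3.1

We begin with two lemmas. The first turns a randomized description of the centers into a cover code.

**Lemma 4.1.** *Fix $x_1,\dots,x_n$. Suppose that a random experiment assigns messages to some of the admissible centers so that:*

*(i) each admissible center receives a message with probability at least $1/2$;*

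*(ii) in each outcome at most $2^h$ messages are used;*

*(iii) centers that receive the same message are η-close.*

*Then the admissible centers can be partitioned into at most $2^{h+1}$ classes of pairwise $(2\eta+\eta^2)$-close centers.*

*Proof.* Let $P$ be a finite set of admissible centers, no two of them η-close. In some outcome at least half of $P$ receives messages, and these messages are distinct. So $|P|\le2^{h+1}$. Take $P$ maximal, and assign every admissible center to a member of $P$ to which it is η-close. ∎

The second lemma says that a *difference* of top-$j$ norms can be estimated from a random set of coordinates. The error depends only on the size of the perturbation.

**Lemma 4.2.** *Let $z,w$ be vectors with $\|w\|_\infty\le\gamma$, and let $j$ be a positive integer not exceeding their length. Let $R$ contain each coordinate independently with probability $p$. Then*
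$$\mathbb E\Big|T_j(z+w)-T_j(z)-\frac{T_{pj}((z+w)|_R)-T_{pj}(z|_R)}p\Big|\le2\gamma\sqrt{j(1-p)/p}.$$

*Proof.* Put $z^\lambda=z+\lambda w$. Split $[0,1]$ into finitely many intervals, on each of which every $|z_i^\lambda|$ is affine in $\lambda$ and one fixed ordering sorts these values. Work on one such interval. Let $w_i'$ be the slope of $|z^\lambda_i|$, so that $|w'_i|\le\gamma$. Let $J$ be the first $j$ coordinates in the ordering.

The derivative of $T_j(z^\lambda)$ is $\sum_{i\in J}w'_i$. The derivative of $T_{pj}(z^\lambda|_R)$ is $\sum_i\theta_iw'_i$, where the weights $\theta_i\in[0,1]$ fill $R$ greedily, in order, up to a total of $\min\{pj,|R|\}$. The indicator of $J\cap R$ is also a greedy filling of $R$. Hence
$$\|\theta-\mathbf 1_{J\cap R}\|_1\le\big|\,pj-|J\cap R|\,\big|.$$
So the derivative of $T_j(z^\lambda)-T_{pj}(z^\lambda|_R)/p$ is at most
$$\Big|\sum_{i\in J}w'_i\big(1-\mathbf 1_R(i)/p\big)\Big|+\gamma\,\big|\,j-|J\cap R|/p\,\big|$$
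in absolute value. By computing variances, each term has expectation at most $\gamma\sqrt{j(1-p)/p}$. Now integrate over $\lambda$. ∎

Fix $x_1,\dots,x_n$ and normalize $\varrho(1,0,\dots,0)=1$. Let $S$ be the least power of two that exceeds $D_\varrho(\eta)$, and put $\Lambda=1+\log S$. For a vector $z$ write
$$z^\downarrow=(z^*_S,z^*_{2S},\dots,z^*_{\lfloor d/S\rfloor S}).$$
This is zero if $S>d$. After sorting, $S$ copies of $z^\downarrow$ are dominated by $z^*$. Since $S>D_\varrho(\eta)$, Definition 2 gives
$$\varrho\big((z^\downarrow)^{(r)}\big)\le\eta\sqrt r\,\varrho(z)\qquad(1\le r\le S).\tag{4.1}$$

**4.1 Step 1: a normal form for the center.** This step makes coordinates and their values cheap to name. Let $c$ be admissible, and rank its coordinates by decreasing magnitude. Fix such a ranking for each $x_l$ as well.

Call the coordinate of $c$ of rank $i$ *remote* if it is not among the first $iS$ coordinates of any $x_l$. At that coordinate $|x_l|$ is at most $(x_l)^*_{iS}$. So the restriction of $x_l$ to the remote coordinates is dominated, after a permutation, by $x_l^\downarrow$. By (4.1) it has norm at most $\eta\varrho(x_l)$.

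Move each remote entry of $c$ to the new coordinate $d+i$, where $i$ is its rank. Replace the entries of magnitude below $\eta/d$ by zero. Round the other magnitudes down to powers of $1+\eta$. By (2.3), the distance to $x_l$ changes by at most $2\eta(1+\varrho(x_l))$.

Until the end of Step 2, $c$ denotes the resulting vector in $\mathbb R^{2d}$. It has norm at most 1, and its entries come from a fixed set of $O(\eta^{-1}\log(2d/\eta))$ values. Its entries of rank at most $i$ lie in a set $U_i$ that does not depend on $c$. Namely, $U_i$ consists of the first $i$ new coordinates and the first $iS$ coordinates of each $x_l$, so far as these exist. Thus $|U_i|\le2niS$.

**4.2 Step 2: the sketch.** Let $B_0$ be the coordinates of rank at most $S$. For $a\ge1$, let $B_a$ be those of rank in $(2^{a-1}S,2^aS]$. These blocks are empty for $a>\log d$. Let $c^a$ be the restriction of $c$ to $B_0\cup\dots\cup B_a$. Put $u=c^\downarrow$, continued by zeros. For $a\ge1$ the entries of $c$ in $B_a$ have magnitude at most $\gamma_a:=u_{2^{a-1}}$.

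Draw independent uniform variables $\xi_i\in[0,1]$, one for each coordinate and shared by all centers. Put
$$p_a=\min\{1,\Lambda^2/2^a\},\qquad R_a=\{i:\xi_i\le p_a\}.$$
Then $p_0=1$, the sets $R_a$ decrease with $a$, and $(1-p_a)/p_a\le2^a/\Lambda^2$. The *sketch* of $c$ is the list of triples $(a,i,c_i)$ with $i\in B_a\cap R_a$.

The error will be controlled by the nonincreasing vector
$$e=u^*+\frac8\Lambda\sum_{r=1,2,4,\dots,S}\frac{(u^{(r)})^*}{\sqrt r}.$$
The sum has $\Lambda$ terms, so $\varrho(e)\le9\eta$ by (4.1).

**Claim 1.** *For every $x$ and every integer $1\le j\le d$ there is an estimate $\hat T$, determined by $x$, $j$, the $\xi_i$ and the sketch, with $\mathbb E|\hat T-T_j(x-c)|\le T_j(e)$.*

*Proof.* Let $b\le b'$ be the least nonnegative integers with $2^bS\ge j$ and $2^{b'}\ge j$. Write
$$T_j(x-c)=T_j(x-c^b)+\sum_{b<a\le b'}\big[T_j(x-c^a)-T_j(x-c^{a-1})\big]+\big[T_j(x-c)-T_j(x-c^{b'})\big].$$
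We estimate the three parts separately.

*The last part.* We estimate it by zero. The entries of $c-c^{b'}$ have rank above $jS$, hence magnitude at most $u_j$. The error is at most $ju_j\le T_j(u)$.

*The first part.* Put $Y_i(t)=(|x_i-c_i|-t)_+-(|x_i|-t)_+$. By (2.1),
$$T_j(x-c^b)=\min_{t\ge0}\Big(jt+\sum_i(|x_i|-t)_++\sum_{a\le b}\sum_{i\in B_a}Y_i(t)\Big).$$
Our estimate replaces each sum over $B_a$ by $p_a^{-1}$ times the sum over $B_a\cap R_a$. The error is at most
$$\sum_{1\le a\le b}\ \sup_{t\ge0}\Big|\sum_{i\in B_a}\big(\mathbf 1_{R_a}(i)/p_a-1\big)Y_i(t)\Big|.$$

Now $Y_i(t)=\int_0^1w_i(\lambda)\,\mathbf 1[\,|x_i-\lambda c_i|>t\,]\,d\lambda$, where $w_i(\lambda)$ is the derivative of $|x_i-\lambda c_i|$ and $|w_i(\lambda)|\le\gamma_a$. For fixed $\lambda$, varying $t$ produces the partial sums, in a fixed order, of independent variables of mean zero. By Doob's $L_2$ maximal inequality, the $a$-th supremum has expectation at most
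$$2\gamma_a\sqrt{|B_a|(1-p_a)/p_a}\le2\cdot2^a\gamma_a\sqrt S/\Lambda.$$
If $b=0$ there is no error. Otherwise $2^{b-1}<j/S$, and since $u$ is nonincreasing,
$$\sum_{a=1}^b2^a\gamma_a\le4T_{2^{b-1}}(u)\le4T_j(u^{(S)})/S.$$
So the expected error is at most $8T_j(u^{(S)})/(\Lambda\sqrt S)$.

*The middle part.* Let $b<a\le b'$. Because the sets $R_a$ are nested, the sketch determines $c^a$ and $c^{a-1}$ on $R_a$. We may therefore use the estimate of Lemma 4.2. Its expected error is at most $2\gamma_a\sqrt{j2^a}/\Lambda$.

Put $r=2^{b'-a}$. Since $b'\le b+\log S$, we have $r\le S/2$. At least $r2^{a-1}\ge j/2$ entries of $u^{(r)}$ are at least $\gamma_a$, so $j\gamma_a\le2T_j(u^{(r)})$. Also $2^a<2j/r$. Hence the expected error is at most $6T_j(u^{(r)})/(\Lambda\sqrt r)$.

Different values of $a$ give different values of $r$, so the three bounds add up to at most $T_j(e)$. ∎

**4.3 Step 3: counting the sketches.** Choose a set $\mathcal J$ of $O(\eta^{-1}\log(2d))$ positive integers such that every $1\le j\le d$ satisfies $j'\le j\le(1+\eta)j'$ for some $j'\in\mathcal J$. Repeat the sketch $t=O(L)$ times independently, and take medians of the estimates. By Markov's and Chernoff's inequalities, each of the following events has probability at least $0.9$.

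1. For all $l\le n$ and $j\in\mathcal J$, the median estimate of $T_j(x_l-c)$ has error at most $4T_j(e)$.
2. The $t$ sketches together contain at most $10tS\Lambda^2\log(2d)$ triples.
3. Over all repetitions, there are at most $20tnS^2\Lambda^2\log(2d)$ pairs $(a,i)$ with $a\le\log d$ and $i\in U_{2^aS}\cap R_a$.

When all three hold, the original center receives the list of sketches as its message.

The pairs in event 3 do not depend on the center, and every recorded triple extends one of them. So a triple takes $O(L)$ bits to specify. Since $\Lambda\le L$, a message takes $O(S\log(2d)L^4)$ bits.

Suppose that two centers receive the same message. Let $c,c'$ be their normal forms and $e,e'$ their error vectors. Their median estimates coincide. For any $j\le d$, with $j'$ as above,
$$T_j(x_l-c)\le(1+\eta)T_{j'}(x_l-c)\le(1+\eta)\big(T_j(x_l-c')+4T_j(e)+4T_j(e')\big).$$
By (2.2), $\varrho(x_l-c)\le(1+\eta)(\varrho(x_l-c')+72\eta)$. The same holds with $c$ and $c'$ exchanged. By Step 1 and (3.1), the original centers are $O(\eta)$-close. Lemma 4.1 completes the proof. ∎

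## 5 Proof of Theorem 3.2

Write $\varrho=\varrho_G$, in any number of coordinates, and $\Phi_\lambda(z)=\sum_iG(|z_i|/\lambda)$. Constants in this section depend on $A$ and $q$. By the growth hypothesis, $\Phi_1(z)\le\eta^q$ implies $\varrho(z)=O(\eta)$.

Put $\rho_l=1+\varrho(x_l)$. If $\varrho(x_l)>1/\eta$, then by (3.1) all admissible centers have the same distance to $x_l$ up to a factor $1+O(\eta)$. We discard such points. Put $\pi_i=\sum_lG(|(x_l)_i|/\rho_l)$, so that $\sum_i\pi_i\le n$.

*Normal form.* Let $c$ be admissible. Its coordinates are of three kinds.

- If $G(|c_i|)\le\eta^q\pi_i/n$, set $c_i=0$. These entries together have norm $O(\eta)$.
- If $G(|c_i|)>\eta^{-q}\pi_i$, move $c_i$ to a new coordinate. The corresponding $\pi_i$ sum to at most $\eta^q$, so $x_l$ has norm $O(\eta\rho_l)$ on these coordinates.
- Call the remaining coordinates *ordinary*, and round $|c_i|$ down to a power of $1+\eta$. By convexity of $G$, the original $|c_i|$ lies in an interval that depends only on $i$ and has endpoint ratio at most $n\eta^{-2q}$. So there are $O(\eta^{-1}\log(2n/\eta))$ possible rounded values.

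By (2.3), the distance to $x_l$ changes by $O(\eta\rho_l)$. From now on $c$ denotes the normal form.

*The sketch.* Let $\mathcal G$ be the set of powers of $1+\eta$ in $[1/5,4/\eta]$. For each $\lambda\in\mathcal G$, record the contribution of the moved entries to $\Phi_\lambda(c)$, rounded to a multiple of $\eta$. Each such contribution is $O(1)$.

With shared uniform variables $\xi_i$, also record $(i,c_i)$ for each ordinary $i$ with
$$\xi_i\le p_i:=\min\{1,\eta^{-q}G(|c_i|)\}.$$
The expected number of recorded pairs is at most $\eta^{-q}$. They all lie in the set $\{i:\xi_i\le\eta^{-2q}\pi_i\}$, which does not depend on $c$ and has expected size at most $n\eta^{-2q}$.

*The estimate.* Fix $x=x_l$ and $\lambda\in\mathcal G$ with $\lambda\ge\rho_l/5$. For ordinary $i$ put
$$Y_i=G\Big(\frac{|x_i-c_i|}\lambda\Big)-G\Big(\frac{|x_i|}\lambda\Big),\qquad m_i=\frac{|x_i|+|c_i|}\lambda,\qquad\theta_i=\frac{|c_i|}{|x_i|+|c_i|}.$$
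We estimate $\Phi_\lambda(x-c)$ by adding $\Phi_\lambda(x)$, the recorded contribution of the moved entries, and $\sum Y_i/p_i$ over the recorded $i$.

By convexity, $|Y_i|\le\theta_iG(2m_i)=O(\theta_iG(m_i))$. The vector $(m_i)$ has norm at most 5, so $\sum_iG(m_i)=O(1)$. Hence the coordinates with $\theta_i\le\eta$ contribute $O(\eta)$ to the expected error.

For the other coordinates,
$$G(m_i)\le A\theta_i^{-q}G(|c_i|/\lambda)=O(\theta_i^{-q}G(|c_i|)).$$
When $p_i<1$ this gives
$$Y_i^2/p_i=O\big(\eta^q\theta_i^{2-q}G(m_i)\big)=O\big(\eta^2G(m_i)\big),$$
because $q\ge2$ and $\theta_i>\eta$. So these coordinates contribute variance $O(\eta^2)$. The total expected error is $O(\eta)$.

*Counting.* As in Section 4.3, take $O(\log(2n/\eta))$ repetitions and use medians. Issue a message when all the estimates have error $O(\eta)$ and the two counts are at most ten times the bounds on their means. A message then has $O(\eta^{-q}\log^2(2n/\eta))$ bits.

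Suppose that two centers, with normal forms $c$ and $c'$, receive the same message. Let $\lambda$ be the least element of $\mathcal G$ that is at least $\max\{\varrho(x_l-c),\rho_l/5\}$. Then $\Phi_\lambda(x_l-c)\le1$, so $\Phi_\lambda(x_l-c')\le1+O(\eta)$. By convexity, $\varrho(x_l-c')\le(1+O(\eta))\lambda$. By symmetry and (3.1), the original centers are $O(\eta)$-close. Now apply Lemma 4.1. ∎

## 6 Proof of Theorem 3.3

**6.1 Step 1: many centers and all scales.** For $0<\tau\le1/2$, let $[t]_\tau$ be the point of $[\tau,1/\tau]$ nearest to $t$.

**Lemma 6.1.** *Let $y_1,\dots,y_m\in\mathbb R^d$, let $b_1,\dots,b_m>0$, and let $0<\eta\le1$. The pairs $(\mathcal C,\lambda)$ with $1\le|\mathcal C|\le k$ and $\lambda>0$ can be partitioned into*
$$2^{O(k(H_\varrho(m,\eta)+\log(m/(\eta\tau))))}$$
*classes, within each of which every number $[\operatorname{dist}(y_l,\mathcal C)/(\lambda b_l)]_\tau$ varies by a factor $1+O(\eta)$.*

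*Proof.* Truncation commutes with minima, so it suffices to treat a single center $c$.

First fix a nonnegative vector $v$, and round the numbers $[v_l/(\lambda b_l)]_\tau$ down to powers of $1+\eta$. Each rounded number is monotone in $\lambda$. So, as $\lambda$ varies, the rounded vector takes at most $Q=O(m\eta^{-1}\log(1/\tau))$ values.

Let $y$ be the nearest of the $y_l$ to $c$. Put $\rho=\varrho(c-y)$ and $r_l=\varrho(y_l-y)$.

*Case A: no $r_l$ lies in $(\eta\rho,\rho/\eta)$.* Then $\varrho(y_l-c)$ is within a factor $1+O(\eta)$ of $\max\{\rho,r_l\}$. Apply the observation above to $v=(r_l)$ with parameter $\lambda$, and to $v=(1,\dots,1)$ with parameter $\lambda/\rho$. (The latter is not needed if $\rho=0$.) Together with the choice of $y$, this gives $O(mQ^2)$ classes.

*Case B: some $r_l$ lies in that interval.* Let $\hat\rho$ be the power of two in $[\rho,2\rho)$. There are $O(m^2\log(2/\eta))$ possibilities for $(y,\hat\rho)$. The center $(c-y)/\hat\rho$ is admissible for the points $(y_l-y)/\hat\rho$. So for each $(y,\hat\rho)$, the vector of distances is within a factor $1+\eta$ of one of $2^{H_\varrho(m,\eta)}$ fixed vectors $v$. Each $v$ gives $Q$ classes. ∎

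**6.2 Step 2: subtracting the anchors.** Let $P$ denote expectation under $s\mu/Z$, and let $P_n$ denote the average over the sample. For $f\in W(\varrho,k,\alpha)$ define
$$t(x)=\Big(\frac{f(x)}{\bar f\,s(x)}\Big)^{1/\alpha},\qquad t_\circ(x)=\Big(\frac{f(a(x))}{\bar f\,s(x)}\Big)^{1/\alpha}.$$
Then $\int f\,d\nu=Z\bar f\,P_nt^\alpha$ and $\bar f=Z\bar f\,Pt^\alpha$. So we must show that $|(P_n-P)t^\alpha|=O(\varepsilon)$ for all $f$.

Since $\varrho(x-a(x))^\alpha\le\Delta s(x)/\beta\le\bar fs(x)$, we have $|t-t_\circ|\le1$. The triangle inequality gives
$$\sum_ip_if(a_i)=O(\bar f+\Delta)=O(\bar f).\tag{6.1}$$
Since $s\ge1/(kp_i)$ on $V_i$, it follows that $t_\circ^\alpha=O(k)$ everywhere.

Let $\mathcal E$ be the event that $\nu(V_i)\in(1\pm\varepsilon)p_i$ for all $i$. The variable $\mathbf 1_{V_i}/(kp_is)$ lies in $[0,1]$ and has mean $1/(kZ)$. The hypothesis on $n$, with $\eta=1$, gives $n\ge Kk\varepsilon^{-2}\log(2k)$. By Chernoff's inequality, $\mathcal E$ fails with probability at most $1/(10k)$.

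On $\mathcal E$, (6.1) gives $|(P_n-P)t_\circ^\alpha|=O(\varepsilon)$ for all $f$. The variable
$$Y=\sup_fP_n(1+t_\circ)^\alpha$$
is $O(1)$ on $\mathcal E$ and is always $O(k)$. Hence $\mathbb EY=O(1)$.

Put $\phi(t)=\min\{t,1/\varepsilon\}^\alpha$ and $g_f=\phi(t)-\phi(t_\circ)$. The function $t^\alpha-\phi(t)$ has derivative between $0$ and $\alpha\varepsilon t^\alpha$. Therefore
$$|t^\alpha-t_\circ^\alpha-g_f|\le\alpha\varepsilon(1+t_\circ)^\alpha.$$
On $\mathcal E$, both $P$ and $P_n$ of the right side are $O(\varepsilon)$. By Markov's inequality it remains to prove that
$$\mathbb E\sup_f|(P_n-P)g_f|=O(\varepsilon).\tag{6.2}$$
By continuity in the centers, all these suprema may be taken over a countable set.

**6.3 Step 3: chaining.** By symmetrization, the left side of (6.2) is at most
$$2\,\mathbb E\sup_f\Big|\frac1n\sum_l\sigma_lg_f(x_l)\Big|,$$
where the $\sigma_l$ are independent random signs. Condition on the sample.

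Put $w=\min\{1+t_\circ,1/\varepsilon\}$. Since $|t-t_\circ|\le1$, we have $|g_f|=O(w^{\alpha-1})$. This is immediate when $t_\circ\le2$, and follows from the mean value theorem otherwise.

For $\varepsilon\le\eta\le1$, apply Lemma 6.1 to the $2n$ points $x_l$ and $a(x_l)$. Use the scales $s(x_l)^{1/\alpha}$, and take $\lambda=\bar f^{1/\alpha}$ and $\tau=\varepsilon^{\max\{1,1/\alpha\}}$. This partitions the family into $2^{O(kh(\eta))}$ classes.

Truncation changes $\phi$ by at most $\varepsilon$. So if $f,f'$ lie in one class, then at each sample point their values of $\phi(t)$ differ by $O(\eta w^\alpha)$, and so do their values of $\phi(t_\circ)$. Their values of $w$ agree to within a constant factor. Consequently
$$|g_f-g_{f'}|=O\big(w^\alpha\min\{\eta,1/w\}\big).\tag{6.3}$$
Write $\eta'=\min\{\eta,1/w\}$, which lies in $[\varepsilon,1]$. Then $w^\alpha=O(\min\{k,\eta'^{-\alpha}\})$ and $h(\eta)\le h(\eta')$. By the definition of $\Gamma$,
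$$\big(w^\alpha\min\{\eta,1/w\}\big)^2=O\big(w^\alpha\,\Gamma/h(\eta)\big).\tag{6.4}$$

Let $\eta_i=2^{-i}$ for $0\le i\le I$, where $\varepsilon\le\eta_I<2\varepsilon$. Let $g_f^i$ be the function $g$ of a fixed representative of the class of $f$ at scale $\eta_i$. Put $g_f^{-1}=0$. By (6.3) and (6.4),
$$P_n(g_f^i-g_f^{i-1})^2=O(Y\Gamma/h(\eta_i)),\qquad P_n|g_f-g_f^I|=O(\varepsilon Y).$$

At level $i$ there are $2^{O(kh(\eta_i))}$ possible differences $g_f^i-g_f^{i-1}$. By Hoeffding's inequality and a union bound, that level contributes $O(\sqrt{Yk\Gamma/n})$ to the expected supremum. Summing over the levels and averaging over the sample, the left side of (6.2) is
$$O\big(\varepsilon+\log(2/\varepsilon)\sqrt{k\Gamma/n}\big)=O(\varepsilon).\qquad∎$$

## 7 Proof of Theorem 1.2

We use two known results. Both $\kappa_0>0$ and $\kappa_1$ are absolute constants.

- (Schechtman [20].) If $n\le\kappa_0r$, there are $y_1,\dots,y_n\in\{\pm1\}^r$ with $\|\sum_a\lambda_ay_a\|_1\ge\kappa_0r\|\lambda\|_2$ for all $\lambda\in\mathbb R^n$.
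- (Spencer [22]; Lovász, Spencer and Vesztergombi [18].) Given $y_1,\dots,y_n\in\{\pm1\}^r$ and $z\in[-1,1]^r$, there is $w\in\{\pm1\}^r$ with $|\langle y_a,w-z\rangle|\le\kappa_1\sqrt n$ for all $a$.

An approximator for $k+1$ distinct points must use all of them. So $N_\varrho>k$, and we may assume $d\ge2$. Let $0<\eta\le1/2$ and $m=D_\varrho(\eta)\ge2$. The constants in Steps 1–3 are absolute.

**7.1 Step 1: choosing a block.** Let $u$ and $r_0$ witness $D_\varrho(\eta)=m$, and put $\Phi(r)=\varrho(u^{(r)})$ and $m'=\lfloor m/2\rfloor$. Choose $1\le r\le m'$ to maximize $\Phi(r)/\sqrt r$. By subadditivity, $\Phi(r_0)\le3\Phi(\min\{r_0,m'\})$. Hence $\Phi(r)/\sqrt r\ge\eta\Phi(m)/3$.

Scale $u$ so that $\Phi(r)=1$, and put $\theta=\eta\sqrt r/12$. Then
$$\Phi(b)\le\sqrt{b/r}\quad(b\le r),\qquad\theta\le\theta\,\Phi(m)\le1/4.\tag{7.1}$$

Lay out $s=\lfloor m'/r\rfloor$ *blocks* of coordinates, each with room for $r$ copies of $u$. Then $sr\ge m/6$, and at least $d/2$ *spare* coordinates remain. Let $v$ be the positive constant vector of norm 1 on the spare coordinates.

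For $0\le b\le r$ and $B\ge0$, let $\Psi(b,B)$ be the norm of a vector made of the following disjoint pieces:

- $b$ copies of $(1+2\theta)u$ and $r-b$ copies of $u$;
- $(s-1)r$ copies of $\theta u$;
- the vector $Bv$.

Put
$$\psi(b)=\min_{B\ge0}\big(\Psi(b,B)-B/2\big).$$
We have $\Psi(b,B)\ge\max\{1,B\}$ and $\Psi(b,0)\le2$. So the minimum is attained, and at a minimizer $B\le4$ and $1\le\Psi(b,B)\le4$. The function $\psi$ is nondecreasing. By (7.1),
$$\psi(b')-\psi(b)\le2\theta\sqrt{(b'-b)/r}\qquad(b\le b').\tag{7.2}$$

We also have
$$\psi(r)-\psi(0)\ge\theta/2.\tag{7.3}$$
To see this, let $\omega(A)$ be the same minimum with the first piece replaced by $r$ copies of $Au$. It is convex in $A$, being a partial minimum of a jointly convex function. Moreover $\omega(0)\le1/4$ and $\omega(1)\ge1/2$. Hence $\omega(1+2\theta)-\omega(1)\ge\theta/2$, which is (7.3).

**7.2 Step 2: shattering within a block.**

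**Claim 2.** *There are $y_1,\dots,y_n\in\{\pm1\}^r$, with $n=\Omega(r)$ and $n\le r$, and integers $0\le b_0\le b_1<b_2\le r$, such that*
$$\psi(b_1)-\psi(b_0)=O(\eta),\qquad\psi(b_2)-\psi(b_1)\ge\eta/48,$$
*and the following holds. For every $E\subseteq\{1,\dots,n\}$ there is $w\in\{\pm1\}^r$ whose Hamming distance from $y_a$ lies in $[b_0,b_1]$ if $a\in E$, and is at least $b_2$ otherwise.*

*Proof.* If $r$ is below a large absolute constant, take $n=1$, $b_0=b_1=0$ and $b_2=r$, and use (7.3).

Otherwise put $t=\lceil\sqrt r\rceil$ and $\zeta=10^{-3}$. Call the intervals $[it,(i+1)t]$ *windows*. There are $\Omega(\sqrt r)$ windows inside $[\zeta r,2\zeta r]$. By (7.2), $\psi$ increases by $O(\theta/\sqrt r)=O(\eta)$ on one of them.

Consider the later windows that end by $(1-2\zeta)r$. They cover $[2\zeta r,(1-3\zeta)r]$. By (7.2) and (7.3), the total increase of $\psi$ on them is at least
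$$\theta/2-4\theta\sqrt{3\zeta}\ge\theta/4.$$
There are at most $\sqrt r$ of them, so on one the increase is at least $\theta/(4\sqrt r)=\eta/48$. Let $[b_1,b_2]$ be the first such window, and put $b_0=b_1-t$. The increase on $[b_0,b_1]$ is then $O(\eta)$.

Put $r'=2\lfloor\zeta r\rfloor$, and let $n$ be a sufficiently small constant multiple of $r$, rounded down. On the first $r'$ coordinates let the $y_a$ be Schechtman's vectors. On the other coordinates let every $y_a$ equal 1, and let $w$ have exactly $b_1-r'/2$ entries equal to $-1$. The Hamming distance between $y_a$ and $w$ is then $b_1-\frac12\langle y_a,w\rangle'$, where the prime denotes the inner product on the first $r'$ coordinates.

Put $\chi_a=t$ for $a\in E$ and $\chi_a=-3t$ otherwise. For every $\lambda\in\mathbb R^n$,
$$\langle\lambda,\chi\rangle\le3t\sqrt n\,\|\lambda\|_2\le\kappa_0r'\|\lambda\|_2\le\max_{z\in[-1,1]^{r'}}\sum_a\lambda_a\langle y_a,z\rangle'.$$
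By separation, some $z\in[-1,1]^{r'}$ has $\langle y_a,z\rangle'=\chi_a$ for all $a$. Round $z$ to signs, with errors at most $\kappa_1\sqrt n\le t$. Then $\langle y_a,w\rangle'$ lies in $[0,2t]$ for $a\in E$, and is at most $-2t$ otherwise. ∎

**7.3 Step 3: a gadget that can be served or shattered.** For $y\in\{\pm1\}^r$, let $y\otimes u$ denote $r$ copies of $u$ with the signs $y$. For each block and each $a\le n$, take the point that equals $(1+\theta)\,y_a\otimes u$ on that block and zero elsewhere. This gives $M=sn$ points $x_1,\dots,x_M$, where $M=\Omega(m)$ and $M\le m$.

For $E\subseteq\{1,\dots,M\}$, let $c_E$ equal $\theta\,w\otimes u$ on each block, where $w$ is supplied by Claim 2 for the part of $E$ in that block. On the block of $x_l$, a copy of $u$ in $x_l-c_E$ has amplitude $1$ where the signs agree and $1+2\theta$ where they differ.

Let $v^1,\dots,v^J$ be obtained from $v$ by changing signs, so that any two differ on at least a quarter of the spare coordinates. By the Gilbert–Varshamov bound this is possible for $J\le2^{\Omega(d)}$, and it is always possible for $J=1$.

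Let $B$ attain the minimum defining $\psi(b_1)$, and put $\tau=\Psi(b_1,B)\in[1,4]$. Let $\delta$ be a large absolute constant times $\eta$. The *gadget* is the set of $MJ$ points $x_l+\delta v^j$.

**Claim 3.** *(i) With $M$ centers, every point of the gadget can be served at distance at most $\delta$.*

*(ii) With $J$ centers, any subset of the gadget can be served at distance at most $\tau$, while all its other points are at distance at least $\tau+\eta/48$.*

*Proof.* For (i), use the centers $x_l$.

For (ii), let $E_j$ be the set of $l$ for which $x_l+\delta v^j$ is in the subset. Let the $j$-th center be $c_{E_j}+(B+\delta)v^j$. Its distance from $x_l+\delta v^j$ is $\Psi(b,B)$, where $b$ is the Hamming distance in Claim 2. If $l\in E_j$, this is at most $\tau$. Otherwise it is at least
$$\psi(b_2)+B/2\ge\psi(b_1)+\eta/48+B/2=\tau+\eta/48.$$

Now take a center with index $j'\ne j$. On the spare coordinates the difference has amplitude $B$ or $B+2\delta$ relative to $v$, the latter on at least a quarter of them. Taking absolute values and averaging over permutations of these coordinates does not increase the norm. The Hamming distance on the block of $x_l$ is always at least $b_0$. So the distance is at least
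$$\Psi(b_0,B+\delta/2)\ge\psi(b_0)+B/2+\delta/4\ge\tau-O(\eta)+\delta/4\ge\tau+\eta/48.\qquad∎$$

**7.4 Step 4: many gadgets.** Take $\eta=K\varepsilon$. Let $\mu$ be uniform on several translates of the gadget, so far apart that each is served only by its own centers. We apply Lemma 2.1 with $\tau_0=\tau^\alpha$ and $\tau_1=(\tau+\eta/48)^\alpha$. Its condition on $\varepsilon$ holds for large $K$, provided $\kappa$ is bounded in terms of $\alpha$ alone.

*Part (a).* Take $J=1$ and $k$ gadgets, and shatter all of them. Here $\kappa=0$, and we obtain $N_\varrho>kM/2=\Omega(km)$.

*Part (b).* Take $J=\lceil M\eta^{-\alpha}\rceil$. Then $J\le2m\varepsilon^{-\alpha}\le2d\varepsilon^{-\alpha}$. So the hypotheses ensure that $k\ge2J$ and that the vectors $v^j$ exist. Take $g=\lfloor k/(2M)\rfloor$ gadgets, and put $g_0=\lfloor k/(2J)\rfloor$. Then $1\le g_0\le g$.

Suppose that an approximator uses at most half of all the points. Let $A_0$ be the union of the $g_0$ gadgets in which it uses fewest. It uses at most half of $A_0$.

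Shatter these gadgets by Claim 3(ii), and serve the others by Claim 3(i). This takes at most $g_0J+gM\le k$ centers. The total cost outside $A_0$ is at most $gMJ\delta^\alpha$, so we may take
$$\kappa=g\delta^\alpha/g_0\le2J\delta^\alpha/M\le4(\delta/\eta)^\alpha=O(1).$$
This contradicts Lemma 2.1. Hence $N_\varrho>gMJ/2\ge kJ/8=\Omega(k\varepsilon^{-\alpha}m)$. ∎

## A Proof of Proposition 1

(a) We work in $\mathbb R^t$, with standard basis $e_l$. By the Gilbert–Varshamov bound for constant-weight codes, there is $n=\Omega(t)$, with $n\le t/2$, for which the following exists. To each $E\subseteq\{1,\dots,n\}$ we can assign a nonnegative Euclidean unit vector $c_E$, supported on the last $\lfloor t/2\rfloor$ coordinates, so that $\langle c_E,c_{E'}\rangle\le0.9$ whenever $E\ne E'$. Define
$$\varrho_0(y)=\max\Big\{\|y\|_2,\ \sqrt2\max_{E,\ l\in E}\big(|y_l|+\langle|y|,c_E\rangle\big)\Big\}.$$
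Then $\|y\|_2\le\varrho_0(y)\le2\|y\|_2$. The distance $\varrho_0(e_l-c_E)$ equals $2\sqrt2$ if $l\in E$, and is at most $1.9\sqrt2$ otherwise. Apply Lemma 2.1 to $k$ distant translates of $\{e_1,\dots,e_n\}$, and take $t=d$.

(b) Let $Q$ be a large integer constant, and let $t=\Theta(\log d)$ be maximal with $\sum_{a=1}^tQ^a\le d$. Define $F:\mathbb R^d\to\mathbb R^t$ by $F_a(z)=Q^{-a/2}T_{Q^a}(z)$.

Thus $F_a(z)$ is the inner product of $z^*$ with the normalized indicator of $\{1,\dots,Q^a\}$. These indicators have the Gram matrix $\Sigma_{ab}=Q^{-|a-b|/2}$. For large $Q$, the operator norm of $\Sigma-I$ is at most $0.01$. Hence $\|F(z)\|_2\le1.01\|z\|_2$, and
$$\varrho(z)=\max\{\|z\|_2,\ \varrho_0(F(z))\}$$
is a symmetric norm with $\|z\|_2\le\varrho(z)\le3\|z\|_2$. These inequalities give $D_\varrho(\eta)\le9/\eta^2$.

Let $u_1,\dots,u_t$ be disjointly supported Euclidean unit vectors, where $u_a$ is constant on $Q^a$ coordinates. Then $F_a(u_b)=\Sigma_{ab}$. For $z=\sum_ay_au_a$ we therefore have $|y|\le F(z)\le\Sigma|y|$ coordinatewise. It follows that
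$$\varrho_0(y)\le\varrho(z)\le\varrho_0(y)+0.02\|y\|_2.$$
So the configuration in (a) embeds, with the two kinds of distances at least $2\sqrt2$ and at most $1.92\sqrt2$. Lemma 2.1 gives $N_\varrho=\Omega(kt)$. ∎

## B Proof of Proposition 2

Put $\eta=K\varepsilon$, and let $u$ and $r$ witness $m=D_\varrho(\eta)$. Since $\varrho(u^{(r)})\le\varrho(u^{(m)})$, we have $r\le\eta^{-2}$. Hence there are $s=\lfloor m/r\rf\ge\eta^2m/2$ disjointly supported unit vectors $v_i$, each a normalized copy of $u^{(r)}$, with $\varrho(\sum_iv_i)\le1/\eta$.

For $\sigma\in[-1,1]^s$ let $c_\sigma=\frac\eta4\sum_i\sigma_iv_i$. It has norm at most $1/4$. Suppose that $|\sigma_i|=1$. The distances from $c_\sigma$ to the two points $\pm v_i$ are $\omega(1-\eta/4)$ and $\omega(1+\eta/4)$, where
$$\omega(A)=\varrho\Big(Av_i+\frac\eta4\sum_{j\ne i}\sigma_jv_j\Big).$$
This function is convex and nondecreasing for $A\ge0$, with $\omega(0)\le1/4$ and $\omega(1)\ge1$. So the two distances differ by at least $3\eta/16$, and both lie in $[3/4,5/4]$. Adding the center $-c_\sigma$ lowers the larger distance to the smaller.

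Now let $z_1,\dots,z_n$ be arbitrary points, with $n<s/2$. The map
$$\sigma\mapsto\big(\varrho(z_l-c_\sigma)-\varrho(z_l+c_\sigma)\big)_{l\le n}$$
is continuous and odd. The $n$-skeleton of the cube $[-1,1]^s$ is $(n-1)$-connected, and $\sigma\mapsto-\sigma$ acts freely on it. By the Borsuk–Ulam theorem [19, Section 5.3], the map vanishes somewhere on this skeleton. (For $n=0$ take any vertex.) At such a $\sigma$, more than $s/2$ coordinates are $\pm1$, and every $z_l$ is equidistant from $c_\sigma$ and $-c_\sigma$.

Let $\mu$ be uniform on $g=\lfloor k/2\rfloor$ translates of $\{\pm v_i\}$, whose origins are at least $R$ apart, where $R\gg1/\varepsilon$. Suppose that $\nu$ has fewer than $gs/4$ points. Then at least half of the translates have fewer than $s/2$ points of $\nu$ within distance $R/3$ of their origin. In each of these translates choose $\sigma$ as above for those points. In the others take $\sigma=0$.

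Let $f$ use the center $c_\sigma$ in each translate, and let $f'$ use both $\pm c_\sigma$. Then $\bar f'\le(1-\Omega(\eta))\bar f$. On the other hand, $f'=f$ at each point of $\nu$ within distance $R/3$ of an origin, and $f'\ge(1-O(1/R))f$ at all its other points. For large $K$, therefore, $\nu$ is not an ε-approximator. So every ε-approximator has at least $gs/4=\Omega(k\varepsilon^2m)$ points. ∎
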